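# Constant stretch for distance-limited facility location with two linear reliability orders

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider locating $k$ facilities in a network whose edges fail according to linear reliability orders (LROs). A node is covered if a surviving path of length at most $R$ joins it to a facility. Maximizing the expected covered demand is known to be polynomially solvable for two orders when $R=\infty$, and NP-hard for one order when $R$ is finite. We ask whether an algorithm that may use paths of length $\alpha R$ can match the optimum for the limit $R$. For two orders, we give a randomized polynomial time algorithm that matches it in expectation, with at most $k$ facilities and an absolute constant $\alpha$. Our constant is large, about $2.4\cdot10^5$. For three orders no $\alpha$ suffices unless NP = RP. For one order, $\alpha=3$ admits a polynomial time approximation scheme, and no smaller $\alpha$ does unless P = NP.

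**Keywords** Facility location · Dependent edge failures · Bicriteria approximation · Dependent rounding

## 1 Introduction

Relief supplies are useful only if they can reach the affected population quickly over the roads that survive a disaster. Hassin, Ravi and Salman (2017) studied where to store them under the failure model of Gunnec and Salman (2007). In that model a disruption scenario ranks the edges by reliability, and an edge can survive only if all more reliable edges do. Such a ranking is a *Linear Reliability Order* (LRO).

When any surviving path may be used, Hassin et al. maximize the expected covered demand in polynomial time for one or two LROs, and prove NP-hardness for three. A limit $R$ on path length makes the problem NP-hard already for one LRO. Their guarantee for that case is the ratio $1-1/e$ of Cornuejols et al. (1977).

A distance limit is often a planning target that can be relaxed. We therefore let the algorithm use paths of length $\alpha R$, and compare it with the optimum for the limit $R$. We call $\alpha$ the *stretch*. Does a constant stretch remove the difficulty that the limit creates?

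Such results are known when there are few metrics or the metrics are proportional. In a network that never fails, stretch 3 suffices by Charikar et al. (2001), and stretch 2 by Chakrabarty et al. (2020). Harris et al. (2019) gave versions with a coverage probability for each client. Bajpai et al. (2021) obtained stretch 9 when every client has its own radius, and Chekuri and Song (2024) improved this to $1+3\sqrt3$. Individual radii amount to a sequence of scaled copies of one metric, and both analyses sum a geometric series of radii. Chakrabarty et al. (2025) obtained stretch 3 for covering *all* clients in two unrelated metrics, and showed that no finite stretch is possible for three.

An LRO produces a long sequence of metrics. They are nested, but they need not be proportional, so no geometric series is available. Two LROs produce two unrelated sequences. To our knowledge no constant stretch was known even for one LRO.

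Our main result is that a constant stretch suffices for two LROs (Proposition 4.1). The algorithm rounds a linear program so that every node, in every realization of either scenario, is covered with probability at least its fractional coverage. No stretch suffices for three LROs unless NP = RP (Proposition 5.2). Under this assumption, a constant stretch therefore recovers the optimum for exactly those numbers of orders for which the unlimited problem is tractable.

Our constant is large, and for individual radii in one metric the bounds cited above are much better. For one LRO we determine the exact stretch at which approximation schemes begin to exist, namely 3 (Propositions 3.1 and 5.1).

Section 2 defines the problem. Sections 3 and 4 treat one and two orders, Sect. 5 contains the hardness results, and Sect. 6 concludes.

## 2 Problem definition

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m$ edges, nonnegative edge lengths and demands $w_v\ge0$. Let $1\le k\le n$. We scale the lengths so that $R=1$.

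Scenario $s$ occurs with probability $\Pr(s)$ and has edge reliabilities $p^s_1\ge\dots\ge p^s_m$, in its own ordering of the edges. Put $p^s_0=1$ and $p^s_{m+1}=0$. In *realization* $q\in\{0,\dots,m\}$ of $s$, exactly the first $q$ edges survive. Given $s$, this has probability $p^s_q-p^s_{q+1}$.

**Definition 2.1** A *request* is a triple $c=(s,q,v)$ of a scenario, a realization and a node. Its *center* is $v_c=v$, and its weight is $\pi_c=\Pr(s)(p^s_q-p^s_{q+1})w_v$. We write $\mathrm{dist}_c$ for the shortest path distance in its realization, and
$$B_c(r)=\{u\in V:\mathrm{dist}_c(v_c,u)\le r\}.$$

The expected demand covered by $F\subseteq V$ with stretch $\alpha$ is
$$\mathrm{val}_\alpha(F)=\sum_{c:\ F\cap B_c(\alpha)\ne\emptyset}\pi_c .$$
The problem MAX-EXP-COVER-LRO-R of Hassin et al. asks for $\mathrm{OPT}=\max_{|F|\le k}\mathrm{val}_1(F)$.

For $x\in\mathbb R^V$ we call $x(S)=\sum_{v\in S}x_v$ the *mass* of $S$. A linear program gives the upper bound
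$$\mathrm{LP}=\max\Big\{\sum_c\pi_c\min\{1,x(B_c(1))\}:\ x\ge0,\ x(V)=k\Big\}\ \ge\ \mathrm{OPT}.$$

Order the requests of each scenario by increasing $q$, breaking ties arbitrarily, and write $a\preceq c$ for this order. If $a\preceq c$ then $\mathrm{dist}_c\le\mathrm{dist}_a$. The triangle inequality therefore gives
$$a\preceq c,\quad B_a(r)\cap B_c(r')\ne\emptyset\quad\Longrightarrow\quad B_a(r'')\subseteq B_c(r+r'+r'')\ \text{ for all } r''. \tag{1}$$

Our algorithms use nothing else about the failure model. They apply to arbitrary nonincreasing sequences of metrics and arbitrary nonnegative request weights.

## 3 An algorithm for a single linear reliability order

The algorithm repeatedly opens a facility and deletes nearby fractional mass. This step is in the style of the iterative randomized rounding of Byrka et al. (2026). We measure nearness by the order of the requests, and delete in bounded batches to control the number of facilities.

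**Proposition 3.1** *For one LRO, a deterministic polynomial time algorithm finds $F$ with $|F|\le k$ and $\mathrm{val}_3(F)\ge(1-O(k^{-1/3}))\,\mathrm{LP}$. Hence, for every fixed $\varepsilon>0$, a set $F$ with $|F|\le k$ and $\mathrm{val}_3(F)\ge(1-\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

*Proof* Let $x$ attain LP. Place $\lceil nx_v\rceil$ tokens at each node $v$, at most $(k+1)n$ in all. Put $M=\lceil k^{1/3}\rceil$ and $\sigma=1+1/M$, and start with $F=\emptyset$.

Let $\nu$ be the number of remaining tokens, and $\nu_c$ the number in $B_c(1)$. Call $c$ *served* if $F$ meets $B_c(3)$. The quantity
$$H=\sum_{c\text{ served}}\pi_c+\sum_{c\text{ unserved}}\pi_c\min\{1,\nu_c/n\}$$
is initially at least LP.

*Moves.* Suppose $\nu\ge n$. Each token $u$ ranks the tokens $v$ by the first request $a$ for which $B_a(1)$ contains both $u$ and $v$. It ranks itself first, and ranks last the tokens for which there is no such request. Let $N(u)$ consist of its first $n$ tokens.

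For each token $v$, split the nonempty set $\{u:v\in N(u)\}$ into as few batches of size at most $Mn$ as possible. A *move* chooses $v$ and one of its batches, opens a facility at $v$, and deletes the batch. There are at most $\sigma\nu$ moves, and each token is deleted by exactly $n$ of them.

*A uniformly random move does not decrease $H$ in expectation.* Let $c$ be unserved and let $u$ be a token in $B_c(1)$. At least $\min\{n,\nu_c\}$ members of $N(u)$ share with $u$ a ball $B_a(1)$ with $a\preceq c$. By (1), opening any of them serves $c$.

If $\nu_c\ge n$, the term of $c$ therefore never decreases. If $\nu_c<n$, the moves that leave $c$ unserved decrease its term by at most $\pi_c\nu_c(n-\nu_c)/n$ in total. At least $\nu_c$ moves serve $c$, and each increases the term by $\pi_c(1-\nu_c/n)$. This proves the claim.

*The number of facilities.* After $j$ moves put $Z=j+\sigma\nu/n$. Let $Z_0\le\sigma(k+1)$ be its initial value, and put $\Delta=\max\{0,Z-Z_0\}$.

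A move that deletes $\beta n$ tokens changes $Z$ by $1-\sigma\beta$. For a random move, $\beta\le M$ and $\mathbb E\beta\ge1/\sigma$. The change in $Z$ thus has nonpositive mean, and its second moment is at most $1+\sigma^2M\,\mathbb E\beta\le6M\,\mathbb E\beta$. So $\Delta^2+6M\nu/n$ does not increase in expectation. Some move therefore does not decrease
$$H-\frac{\mathrm{LP}}{kM^2}\Big(\Delta^2+\frac{6M\nu}{n}\Big).$$
We make such moves until $\nu<n$. Each move deletes a token, so this takes polynomial time.

If tokens remain, we open one more facility at the best of them. By averaging, it gains at least $\sum_{c\text{ unserved}}\pi_c\nu_c/n$. Now $\mathrm{val}_3(F)\ge H$. Using $\Delta^2/M^2\ge\Delta-M^2/4$ and $|F|\le Z+1$, we obtain
$$\mathrm{val}_3(F)\ge\Big(1-\frac{12}M-\frac{M^2}{4k}+\frac\Delta k\Big)\mathrm{LP},\qquad |F|\le\Big(1+\frac1M+\frac3k+\frac\Delta k\Big)k .$$

If $|F|>k$, assign each served request to one facility that serves it, and keep the $k$ facilities with the largest assigned weight. This retains at least the fraction $k/|F|$ of the value. The resulting ratio is at least $1-13/M-M^2/(4k)-3/k=1-O(k^{-1/3})$.

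For the second statement, enumerate all solutions when $k=O(\varepsilon^{-3})$. □

## 4 An algorithm for two LROs

This section proves our main result.

**Proposition 4.1** *Suppose there are two LROs, and let $\alpha=239239$. Given a rational $x\ge0$ with $x(V)=k$, a randomized polynomial time algorithm returns a set $F$ of at most $k$ nodes such that*
$$\Pr[F\cap B_c(\alpha)\ne\emptyset]\ \ge\ \min\{1,x(B_c(1))\}$$
*for every request $c$ of either scenario. In particular, an optimal $x$ gives $\mathbb E\,\mathrm{val}_\alpha(F)\ge\mathrm{LP}\ge\mathrm{OPT}$.*

We round $x$ without bias, first to multiples of $1/12$ and then to integers. Unbiased rounding can harm a request only if the mass of its ball crosses 1. Balls of substantial mass are protected against this by one laminar family per scenario.

A ball of small mass seldom crosses 1, but even a small loss must be repaid. The stretch may add almost no mass to the ball, and then there is almost nothing to repay it with. The main step is a rule that makes the loss at most the added mass, however small that is.

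### 4.1 Grouping the heavy balls

The *cells* of a laminar family on $V$ are the classes of nodes that lie in exactly the same members. The following construction is a variant of the filtering of Hochbaum and Shmoys (1986).

**Lemma 4.1** *Fix a scenario, a vector $x\ge0$, numbers $r>0$ and $\ell\ge2r$, and an integer $h\ge2$. Call a request $a$ heavy if $x(B_a(r))\ge1/h$, and put $\rho=(4h-3)\ell+r$. A laminar family $\mathcal L$ with the following properties can be found in polynomial time.*

1. *For every heavy $a$, either $B_a(r)$ lies in a member of mass less than 1, or $B_a(\rho)$ contains a member of mass at least 1.*
2. *Suppose $\ell\ge2r+6$, and $B_c(3)$ meets no ball $B_a(r)$ with $a$ heavy and $a\preceq c$. Then $B_c(3)$ meets at most three cells.*

*Proof* Call heavy requests $a\prec b$ *linked* if $\mathrm{dist}_b(v_a,v_b)\le\ell$. Unlinked requests have disjoint balls of radius $r$.

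We scan the heavy requests in order and collect them in groups. The *support* of a group is the union of its balls of radius $r$. A group is *open* if its support has mass less than 1, and *closed* otherwise. If the next request $b$ is linked to a request of a closed group, we discard $b$. Otherwise $b$ forms a new group together with all open groups that contain a request linked to it.

At all times, each group is connected by links and no link joins two groups. In particular, distinct groups have disjoint supports. Call an open group *inner* if it was absorbed in a step that created a closed group. Let $\mathcal L$ consist of the supports of the final groups and of the inner groups. This family is laminar.

Consider a shortest path of links within an open group. Its alternate requests have pairwise disjoint balls, each of mass at least $1/h$. There are at most $h-1$ of them, so the path has at most $2h-3$ links. Hence all requests of a closed group are within $2h-2$ links of the request that closed it. They are also within $4h-3$ links of any request discarded because of that group.

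Let $b$ be a closing or a discarded request. The links just counted have length at most $\ell$ in $\mathrm{dist}_b$, so $B_b(\rho)$ contains the support of the closed group. Every other heavy request belongs to an inner group or to a final open group. This proves the first property.

Now let $c$ be as in the second property, and suppose $B_c(3)$ meets $B_a(r)$ and $B_b(r)$ for heavy $a\prec b$. Then $c\prec a$, so $\mathrm{dist}_b(v_a,v_b)\le2r+6$, and $a$ and $b$ are linked. Thus $B_c(3)$ meets the support of at most one final group and at most one inner group. It therefore meets at most three cells. □

### 4.2 Rounding along cycles

We use the dependent rounding of Gandhi et al. (2006), a randomized form of the pipage rounding of Ageev and Sviridenko (2004). We apply it to a network built from two trees. The exact algorithms of Bordewich et al. (2009) and Hassin et al. (2017) also rest on the integrality of such a structure.

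Let $\mathcal L_1,\mathcal L_2$ be laminar families, each with an additional root $V$. Let $z\ge0$ be the current vector, with $z(V)=k$. The network has a vertex for each member of either family, and the following arcs.

- Each $v\in V$ gives an arc with flow $z_v$. It runs from the lowest member of $\mathcal L_1$ containing $v$ to the lowest member of $\mathcal L_2$ containing $v$.
- Each non-root member $L$ is joined to its parent by an arc with flow $z(L)$. These arcs point away from the root in $\mathcal L_1$ and towards the root in $\mathcal L_2$.
- An arc with flow $k$ runs from the second root to the first.

This is a circulation. Fix a *grid size* $\delta$ with $1/\delta$ an integer, and call an arc *fractional* if its flow is not a multiple of $\delta$. No vertex meets exactly one fractional arc. So if fractional arcs exist, some of them form a simple cycle, ignoring directions.

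A *step* pushes flow around such a cycle. In each of the two directions, we find the amount at which some arc first ceases to be fractional, or at which a stopping condition given below is first met. We choose between the two pushes at random so that the expected change is zero. The steps have three properties.

- **(R1)** The vector $z$ is a martingale, and $z(V)=k$ throughout.
- **(R2)** The flow on an arc never crosses or leaves a multiple of $\delta$.
- **(R3)** A step changes at most two coordinates in any cell of either family. If it changes two, they change by opposite amounts.

Property (R3) holds because the arcs of the nodes in a cell meet a common vertex with the same orientation, and the cycle visits that vertex at most once.

**Lemma 4.2** *Let each $\mathcal L_s$ be obtained from $x$ by Lemma 4.1. Let $x'$ result from $x$ by a bounded number of steps, between which the grid size may change and members may be added to the families. Then every heavy request $a$ satisfies*
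$$\mathbb E\min\{1,x'(B_a(\rho))\}\ge\min\{1,x(B_a(r))\}.$$

*Proof* By (R2), a member of mass at least 1 keeps mass at least 1, and a member of mass less than 1 keeps mass at most 1. If $B_a(\rho)$ contains a member of the first kind, the left side equals 1. Otherwise $B_a(r)$ lies in a member of the second kind. Then $x'(B_a(r))\le1$, and its expectation is $x(B_a(r))$ by (R1). □

### 4.3 Rounding to multiples of 1/12

Apply Lemma 4.1 to $x$ in each scenario, with
$$r=11,\qquad \ell=28,\qquad h=24,\qquad\text{so that }\rho=2615 .$$
In this subsection, *cell* always means a cell of these initial families.

Call a request $c$ *exposed* if it is not heavy and $B_c(3)$ meets no ball $B_a(11)$ with $a$ heavy and $a\prec c$. A *piece* is a pair $(c,A)$, where $c$ is exposed and $A$ is a cell of its scenario that meets $B_c(3)$. Each exposed request has at most three pieces. For a piece $(c,A)$ we write
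$$S=B_c(1)\cap A,\qquad B=B_c(3)\cap A .$$

Put $\theta=1/3$. We try to keep the mass of each $B$ at most $\theta$. Initially it is less than $1/24$. A node $v$ is *alive* if $z_v>0$. By (R2), a node that is not alive never becomes alive.

**Rounds.** Choose $J\ge2$ so that every positive $x_v$ is at least $\theta/2^J$. Starting from $z=x$, we perform one *round* for each grid size
$$\delta=\theta/t,\qquad t=2^J,2^{J-1},\dots,4 .$$
A round makes steps until no arc is fractional. This is the familiar scheme of removing one binary digit at a time (Lovász et al. 1986). At the start of a round, every alive node has $z_v\ge\delta/2$. The final vector $x'$ consists of multiples of $1/12$.

**Locking.** All pieces are initially *active*. The stopping condition for a push is that some active piece reaches $z(B)=\theta$. After each step, as long as there is an active piece $(c,A)$ with $z(B)=\theta$, we do the following.

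1. Deactivate the piece.
2. If $B\setminus S$ has no alive node, let $T$ be the set of alive nodes of $S$. Call $T$ a *block* and its nodes *locked* in the scenario of $c$. Add $T$ to that scenario's family, below the member to which the cell $A$ belongs. Deactivate every active piece of that scenario whose set $B$ meets $T$.

The set $B$ of an active piece contains no locked node. Hence the blocks of a scenario are disjoint, and the families stay laminar. A block has mass $\theta$, which is a multiple of every grid size, so it keeps this mass. Its individual coordinates may still change.

Each step makes an arc nonfractional or deactivates a piece. By (R3), it changes $z(B)$ for an active piece either by zero or by the amount pushed, up to sign. All numbers therefore remain multiples of one rational number of polynomial size, and the procedure runs in polynomial time.

**Analysis.** We fix one scenario. Let $y_v$ equal $z_v$ until $v$ is locked in this scenario, and let it stay constant afterwards. Then $y$ is a martingale. By (R3), a step changes at most two coordinates of $y$ in any cell, and if it changes two, they change by opposite amounts.

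Let $v$ be a node of a cell $A$, and suppose $v\in B_c(5)$ for some exposed $c$. Let $e$ be the last such request, and put
$$U_v=\{u\in A:\mathrm{dist}_e(v,u)\le6\}.$$
Since $U_v\subseteq B_e(11)$ and $e$ is not heavy, $x(U_v)<1/24$. By the choice of $e$,
$$c\text{ exposed},\quad v\in B_c(5),\quad u\in A,\quad \mathrm{dist}_c(v,u)\le6\quad\Longrightarrow\quad u\in U_v. \tag{2}$$

We say that $v$ *raises an alarm* in a round if it is alive and unlocked at the start of the round, and $y(U_v)\ge\theta$ at some moment of the round.

**Lemma 4.3** *The probability that $v$ ever raises an alarm is at most $x_v/\theta$.*

*Proof* Fix the round with grid size $\delta=\theta/t$. Let $\varphi(\xi)$ equal $8^{\xi/\delta}$ at the multiples of $\delta$, and let it be linear between consecutive multiples. Convexity and the inequality $1+7f\le e^{7f}$ give
$$8^{\xi/\delta}\le\varphi(\xi)\le e^{7\xi/\delta}\qquad(\xi\ge0).$$

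Let $\hat y_v$ equal $y_v$ until the start of this round and stay constant afterwards. From the start of the algorithm to the end of this round, consider
$$W=\hat y_v\prod_{u\in U_v\setminus\{v\}}\varphi(y_u).$$

All earlier grids refine the present one. By (R2), each $y_u$ thus stays in one closed interval between consecutive multiples of $\delta$. Every factor of $W$ is therefore a nonnegative, nondecreasing affine function of its variable. A step changes at most two of these variables, with mean zero, and if it changes two, they move in opposite directions. Hence $W$ is a nonnegative supermartingale.

Since $x(U_v)<1/24=t\delta/8$, the initial value of $W$ is at most
$$x_v\,e^{7t/8}\,e^{-7x_v/\delta}.$$
At an alarm in this round we have $\hat y_v\ge\delta/2$ and $y_v\le x_v+\delta$. Then $y(U_v\setminus\{v\})\ge\theta-x_v-\delta$, and so
$$W\ge\frac\delta2\,8^{\,t-1}\,8^{-x_v/\delta}.$$

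By the maximal inequality for nonnegative supermartingales, and since $8<e^7$, an alarm in this round has probability at most
$$\frac{x_v}\theta\cdot16t\Big(\frac{e^{7/8}}8\Big)^t\le\frac{x_v}\theta\cdot16t\,(0.3)^t .$$
The sum of $16t(0.3)^t$ over $t=4,8,16,\dots$ is less than $0.53$. □

**Lemma 4.4** *Every piece satisfies $\mathbb E\min\{\theta,x'(B)\}\ge x(S)$.*

*Proof* Let the piece be $(c,A)$. Let $\tau$ be the moment at which it is deactivated, or the end of the procedure if it stays active. Then $z(B)\le\theta$ at time $\tau$. Call the outcome *unsafe* if the piece is deactivated while $B\setminus S$ has an alive node, and *safe* otherwise. This is determined at time $\tau$.

*A safe outcome has $x'(B)\le\theta$.* This is clear if the piece stays active. Otherwise we show that at time $\tau$ all alive nodes of $B$ lie in one block, whose mass remains $\theta$.

If the piece is deactivated in item 1 of the locking rule, it creates that block itself. Suppose it is deactivated by a block $T$ that another piece creates. That piece has the form $(a,A)$. The nodes of $T$ are alive, so $T$ meets $S$, and $B_a(1)$ meets $B_c(1)$.

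- If $a\prec c$, then $T\subseteq B$ by (1). Since $z(T)=\theta\ge z(B)$, all alive nodes of $B$ lie in $T$.
- If $c\prec a$, then $S\subseteq B_a(3)\cap A$ by (1). By the locking rule, the alive nodes of the latter set are exactly those of $T$.

*In an unsafe outcome, some node of $B\setminus S$ raises an alarm.* No node of $B$ was locked before the deactivation. So every node of $B$ that is alive at time $\tau$ was alive and unlocked at the start of the current round. It suffices to find an alive $v\in B\setminus S$ with $y(U_v)\ge\theta$.

If the piece is deactivated in item 1, take any alive $v\in B\setminus S$. Then $B\subseteq U_v$ by (2), and $y(B)=\theta$.

Otherwise it is deactivated by the block $T$ of a piece $(a,A)$, and $y(T)=\theta$. If $T$ contains a node $v\in B\setminus S$, then $T\subseteq U_v$ by (2) applied to $a$. If not, then $T$ meets $S$, and we take any alive $v\in B\setminus S$.

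- If $a\prec c$, then $T\subseteq B\subseteq U_v$.
- If $c\prec a$, then $v\in B_c(3)\subseteq B_a(5)$ by (1). Every node of $T$ is then within distance 6 of $v$ in $\mathrm{dist}_a$, so $T\subseteq U_v$ by (2).

This proves the second claim. With Lemma 4.3 it gives $\Pr[\text{unsafe}]\le x(B\setminus S)/\theta$.

Write $z^\tau$ for the vector at time $\tau$. The first claim and optional stopping now give
$$\mathbb E\min\{\theta,x'(B)\}\ \ge\ \mathbb E[x'(B)\mathbf 1_{\rm safe}]\ =\ \mathbb E[z^\tau(B)\mathbf 1_{\rm safe}]\ \ge\ x(B)-\theta\Pr[\text{unsafe}]\ \ge\ x(S).\qquad\square$$

**Lemma 4.5** *Every request $c$ of either scenario satisfies*
$$\mathbb E\min\{1,x'(B_c(2629))\}\ge\min\{1,x(B_c(1))\}.$$

*Proof* If $c$ is heavy, this follows from Lemma 4.2.

If $c$ is exposed, it has at most three pieces, and $3\theta=1$. Thus $\min\{1,x'(B_c(3))\}$ is at least the sum of $\min\{\theta,x'(B)\}$ over its pieces. By Lemma 4.4, the expectation of this sum is at least $x(B_c(1))$.

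In the remaining case $x(B_c(1))<1/24$, and $B_c(3)$ meets $B_a(11)$ for some heavy $a\prec c$. By (1), $B_a(2615)\subseteq B_c(2629)$. Lemma 4.2 applied to $a$ shows that the left side is at least $1/24$. □

### 4.4 Rounding to integers

*Proof of Proposition 4.1* Compute $x'$ as in Sect. 4.3 and discard the families used there. Apply Lemma 4.1 to $x'$ in each scenario, with
$$r=2629,\qquad\ell=2r,\qquad h=12,\qquad\text{so that }\rho=91r=239239=\alpha .$$
Make steps with $\delta=1$ and no additional stopping condition until no arc is fractional. The result is a nonnegative integer vector $X$ with $X(V)=k$. Its support $F$ has at most $k$ nodes.

The coordinates of $x'$ are multiples of $1/12$, so every request with $x'(B_c(2629))>0$ is now heavy. Lemma 4.2 therefore gives, for every request $c$,
$$\Pr[F\cap B_c(\alpha)\ne\emptyset\mid x']\ \ge\ \min\{1,x'(B_c(2629))\}.$$
Take expectations and apply Lemma 4.5. Multiplying by $\pi_c$ and summing over $c$ gives the last statement. □

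Opening the node of largest demand shows that $\mathrm{val}_\alpha(F)\le n\cdot\mathrm{OPT}$ for every $F$. Hence one run attains $(1-\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon/n$, and the best of polynomially many runs in $n$ and $1/\varepsilon$ does so with high probability. The set $F$ lies in the support of $x$, so the result also holds when facilities are restricted to given sites.

## 5 Hardness results

We first show that the stretch in Proposition 3.1 is best possible.

**Proposition 5.1** *Unless P = NP, there is an $\varepsilon>0$ such that for no $\alpha<3$ does a polynomial time algorithm always find $F$ with $|F|\le k$ and $\mathrm{val}_\alpha(F)\ge(1-\varepsilon)\mathrm{OPT}$. This holds for one LRO in which all edges have the same length and reliability.*

*Proof* Unless P = NP, there is a $\gamma\in(0,1)$ such that minimum vertex cover in cubic graphs cannot be approximated within $1+\gamma$ in polynomial time (Alimonti and Kann 2000). Put $L=\lceil8/\gamma\rceil$, $p=1/(5L+1)$ and $\varepsilon=\gamma/36$.

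Let $\Gamma$ be a cubic graph on $N$ vertices. For each vertex, create a *vertex node* of demand 2. For each edge, create $L$ *edge nodes* of demand 1, each joined to the vertex nodes of both endpoints. All edges of this network have length 1 and reliability $p$. They all survive with probability $p$, and otherwise they all fail.

Suppose $k$ is the size of a minimum vertex cover of $\Gamma$, so that $N\le2k$. Opening that cover shows that
$$\mathrm{OPT}\ge\Lambda:=2(1-p)k+3pLN/2,$$
and we have $\Lambda\le3k$.

Let $F$, with $|F|\le k$, consist of $j$ edge nodes and a set $C$ of vertex nodes. Suppose $C$ leaves $u$ edges of $\Gamma$ uncovered. At distance less than 3, a vertex node reaches only the edge nodes of its incident edges, and an edge node reaches the edge nodes of at most five edges. Since $1-p=5pL$,
$$\mathrm{val}_\alpha(F)\le(1-p)(2k-j)+p\big(2N+L(3N/2-u+5j)\big)=\Lambda+p(2N-Lu).$$

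If $\mathrm{val}_\alpha(F)\ge(1-\varepsilon)\Lambda$, then, using $pL\ge1/6$,
$$u\le4k/L+18\varepsilon k\le\gamma k .$$
Adding to $C$ one endpoint of each uncovered edge gives a vertex cover of size at most $(1+\gamma)k$. Trying all values of $k$ would therefore approximate vertex cover within $1+\gamma$. □

The last proposition shows that Proposition 4.1 does not extend to three orders. It is the reduction of Hassin et al. (2017, Proposition 5.1), with the observation that stretch has no effect on it.

**Proposition 5.2** *For three LROs and any $\alpha\ge1$, no randomized polynomial time algorithm always returns $F$ with $|F|\le k$ and $\mathbb E\,\mathrm{val}_\alpha(F)\ge\mathrm{OPT}$, unless NP = RP.*

*Proof* Take an instance of three-dimensional matching on three sets of size $k$, in which every element occurs in some triple. Form the complete graph on the triples, with unit lengths and demands. There are three equally likely scenarios. In scenario $s$, an edge has reliability 1 if its two triples agree in coordinate $s$, and reliability 0 otherwise.

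Each surviving network is a disjoint union of $k$ cliques, so $\mathrm{val}_\alpha=\mathrm{val}_1$. A set of at most $k$ nodes covers all demand in all scenarios exactly when it is a perfect matching. If a perfect matching exists, the algorithm must therefore return one with probability 1. □

## 6 Conclusions

With at most two linear reliability orders, a constant stretch of the distance limit lets a randomized polynomial time algorithm match the optimal expected coverage without extra facilities. With three orders no stretch does so unless NP = RP. For one order, approximation schemes begin exactly at stretch 3 unless P = NP.

We have not tried to minimize the constant for two orders, and a wide gap remains between it and the lower bound of 3. We also leave open whether stretch 3 allows the optimum for one order to be matched exactly in polynomial time.
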